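# SGDA with shuffling: a short proof of the nonconvex-PŁ convergence rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Yun (2023) established convergence rates for stochastic gradient descent-ascent with random reshuffling (**SGDA-RR**) on *nonconvex-PŁ* and *primal-PŁ-PŁ* minimax problems. We give a short, self-contained proof of their theorems, for simultaneous and alternating updates and for all their mini-batch sizes. The assumptions, step sizes, and explicit constants are preserved. The original proof follows the set of inner maximizers, using quadratic growth and a Lipschitz property of that set. We use neither: the required geometry follows from the nonnegativity of the inner optimality gap. A single scalar inequality then controls the shuffling error for both update orders.

## 1 Introduction

Consider the finite-sum minimax problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x;y):=\frac1n\sum_{i=1}^n f_i(x;y).$$

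In each epoch, SGDA-RR visits the components in a fresh random order, descending in $x$ and ascending in $y$. Cho and Yun (2023) analyzed this method when $-f(x;\cdot)$ satisfies the Polyak-Łojasiewicz (PŁ) inequality. They showed that it finds an $\varepsilon$-stationary point of $\Phi(x):=\max_y f(x;y)$ with $\mathcal O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ gradient evaluations, other parameters being fixed. If $\Phi$ is also PŁ, the error after $K$ epochs is $\tilde{\mathcal O}(1/(nK^2))$ plus an exponentially decaying term. A recent survey still lists their nonconvex-PŁ bound as the best known for this method (Emmanouilidis, 2027, Table 1).

The proof has a geometric part and an algorithmic part. The geometric part imports the theorem that PŁ implies quadratic growth (Karimi et al., 2016). From it one deduces that the inner maximizers move in a Lipschitz way, then a Danskin formula, and then smoothness of $\Phi$ (Nouiehed et al., 2019). The algorithmic part estimates the average drift within an epoch, and needs further arguments for alternating updates. This leads to our question.

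> *Can the same theorems be proved without following the inner maximizers, and without distinguishing the two update orders?*

### 1.1 Summary of contributions

We prove Theorems 1 and 2 of Cho and Yun in their general mini-batch form, which is Theorems 4 and 5 of that paper. Their lower bound for full-batch GDA is a separate result that we do not treat. Two observations shorten the proof.

- **The gap function supplies the geometry.** Let $D=\Phi-f\ge0$. At one *fixed* maximizer $y^*$ of $f(x;\cdot)$, the PŁ inequality says that $D(x+u;y^*)=\mathcal O(\|u\|^2)$. This gives both differentiability and a quadratic upper bound for $\Phi$. Moreover, a gradient step on $D$ cannot make $D$ negative, and this bounds the bias $\nabla\Phi-\nabla_1f$ (Proposition 3).
- **The largest gradient error bounds itself.** We take the maximum of the mean-square gradient errors over all steps of an epoch and over both players. This number satisfies one linear inequality, whichever player moves first (Lemma 5).

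One descent inequality (Lemma 6) then gives both rates. The complete proof is in Appendices A and B, and it invokes no result from the works cited.

## 2 Problem setup

### 2.1 Notation

We write $z=(x;y)$, and $\nabla_1,\nabla_2$ for the partial gradients in $x$ and $y$. Norms are Euclidean. The batch size $b$ divides $n$, and

$$q:=\frac nb,\qquad \theta:=\frac{n-b}{n(n-1)}.$$

Thus $\theta=1/n$ for $b=1$, and $\theta=0$ for $b=n$. If $n=1$, any $\theta\ge0$ may be used.

### 2.2 Algorithms: simSGDA-RR & altSGDA-RR

Fix an initial point $z_0^1$ and step sizes $\alpha,\beta>0$. Epoch $k$ draws a uniform permutation $\sigma$ of $\{1,\dots,n\}$, independently of the past. It forms the batch averages $F_t:=\frac1b\sum_{i=b(t-1)+1}^{bt}f_{\sigma(i)}$ and, for $t=1,\dots,q$, performs

$$x_t^k=x_{t-1}^k-\alpha\nabla_1F_t(x_{t-1}^k;y_{t-1}^k),\qquad y_t^k=y_{t-1}^k+\beta\nabla_2F_t(x';y_{t-1}^k).$$

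Here $x'=x_{t-1}^k$ for **simSGDA-RR** and $x'=x_t^k$ for **altSGDA-RR**. The next epoch starts at $z_0^{k+1}=z_q^k$. The step size ratio and the total step sizes per epoch are

$$r:=\beta/\alpha,\qquad \eta:=q\beta,\qquad a:=q\alpha=\eta/r.$$

### 2.3 Assumptions and definitions

The assumptions are those of Cho and Yun.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Variance).** For some $A,B\ge0$, all $z$, and $j=1,2$,

$$\frac1n\sum_{i=1}^n\|\nabla_jf_i(z)-\nabla_jf(z)\|^2\le A\|\nabla_jf(z)\|^2+B.$$

**Assumption 3 (Primal function).** The maximum defining $\Phi(x)$ is attained for each $x$, and $\Phi^*:=\inf\Phi>-\infty$.

**Assumption 4 (PŁ in $y$).** The gap $D(z):=\Phi(x)-f(z)$ satisfies $\|\nabla_2f(z)\|^2\ge2\mu_2D(z)$ for all $z$, where $\mu_2>0$.

**Assumption 5 (Primal PŁ).** For all $x$, $\|\nabla\Phi(x)\|^2\ge2\mu_1(\Phi(x)-\Phi^*)$, where $\mu_1>0$.

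Set $\kappa_j:=L/\mu_j$. Cho and Yun work with $\mu_1,\mu_2\le L$. We use only the weaker normalization

$$\kappa_2\ge1,\qquad \mu_1\le2L\kappa_2,\tag{1}$$

which is automatic outside degenerate cases (see Appendix A.1).

## 3 Main results

### 3.1 Potential function

We keep the potential $V_\lambda$ of Cho and Yun, with their choice $\lambda=4$:

$$V(z):=4(\Phi(x)-\Phi^*)+D(z)=5\Phi(x)-f(z)-4\Phi^*\ge0.$$

Let $\Delta:=V(z_0^1)$. We take $\Delta>0$, since otherwise the initial point is already a global minimax point. The admissible step sizes are

$$r\ge14\kappa_2^2,\qquad 0<\eta\le\bar\eta:=\frac1{6L\sqrt{1+\theta A}}.\tag{2}$$

### 3.2 Main theorems: convergence rates

Both theorems apply to simSGDA-RR and to altSGDA-RR. When $\theta B=0$, they are to be read with $\eta=\bar\eta$ and without the second term of the bound.

**Theorem 1 (Nonconvex-PŁ; Cho and Yun, 2023).** *Under Assumptions 1–4, let $r\ge14\kappa_2^2$ and*

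$$\eta=\min\left\{\bar\eta,\ \frac12\Big(\frac{\Delta}{L^2\theta BK}\Big)^{1/3}\right\}.$$

*Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\Phi(x_0^k)\|^2\le\frac{6rL\Delta\sqrt{1+\theta A}}{K}+4r\Big(\frac{L^2\theta B\Delta^2}{K^2}\Big)^{1/3}.$$

**Theorem 2 (Primal-PŁ-PŁ; Cho and Yun, 2023).** *Under Assumptions 1–5, let $r\ge14\kappa_2^2$ and*

$$W=\frac{64\kappa_1^2r^3\theta B}{\mu_1K^2},\qquad \ell=\max\Big\{1,\log\frac\Delta W\Big\},\qquad \eta=\min\Big\{\bar\eta,\ \frac{2r\ell}{\mu_1K}\Big\}.$$

*Then*

$$\mathbb E\,V(z_0^{K+1})\le\Delta\exp\Big(-\frac{K}{12\kappa_1r\sqrt{1+\theta A}}\Big)+(1+\ell^2)W.$$

**Remark on the constants.** These are the statements proved in Appendices C.4–C.5 and D of Cho and Yun, with their unspecified numerical constant $c$ equal to $2$. Taking $b=1$, so that $\theta=1/n$ and $\beta=\eta/n$, gives their Theorems 1 and 2.

**Remark on the step size ratio.** Ha (2026) shows that descent-ascent with $r=o(\kappa_2^2)$ can fail on nonconvex-PŁ problems, even with exact gradients. So the order of the threshold in Theorem 1 cannot be lowered.

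## 4 Comparison with related works

### 4.1 Comparison with the original proof

The numbers in the middle column refer to Cho and Yun (2023).

| Task | Original proof | This proof |
|---|---|---|
| Quadratic growth | Proposition 7, imported from a gradient-flow argument of Karimi et al. | Not needed |
| Motion of the maximizers | Proposition 8 | Not needed |
| Gradient and upper bound for $\Phi$ | Proposition 9, along a path of maximizers | Inequality (4), at one fixed maximizer |
| Bias $\nabla\Phi-\nabla_1f$ | Projection and quadratic growth | One gradient step on $D\ge0$ |
| Shuffling error | Batch covariances and averaged drift (Proposition 14, Lemmas 17–18) | One prefix bound and one scalar inequality |
| Descent | Lemmas 16, 19, 20 | Lemma 6 |
| Alternating updates | Appendix D, with an extra error term and a modified step size condition | No additional argument |

Proposition 3 proves less than the original geometric lemmas do. It gives a quadratic upper bound for $\Phi$ instead of Lipschitz continuity of $\nabla\Phi$, and its bias bound is weaker by a factor of two. This is enough to recover the constants in both theorems.

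### 4.2 Ideas taken from earlier work

The potential is that of Cho and Yun, who adapted it from Yang et al. (2020) and Das et al. (2022). Viewing an epoch as a perturbed full-gradient step, and absorbing the perturbation, is standard in shuffling analyses (Mishchenko et al., 2020; Nguyen et al., 2021). For minimization, Mordukhovich and Pérez-Aros (2026) also absorb gradient errors directly, in a pathwise estimate. The variance formula in Proposition 4 is classical; see Mishchenko et al. (2020, Lemma 1) and Emmanouilidis (2027, Lemma 2.1).

The conclusions of Proposition 3 are known from Karimi et al. (2016) and Nouiehed et al. (2019, Lemma A.5). Its tools are also familiar. Inequality (3) is the usual self-bounding property of nonnegative smooth functions, and differentiation by sandwiching is an established approach to envelope theorems (Clausen and Strub, 2020). Our contribution there is to apply these tools to $D$ so that quadratic growth is never needed. We are not aware of an earlier proof of these rates by that route.

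### 4.3 Other without-replacement methods

Das et al. (2022) analyze AGDA-RR, which alternates whole passes over $x$ and $y$, under a two-sided PŁ condition. They also study adversarial orders. Our proof covers both variations (Appendix C). Tran-Dinh et al. (2024) and Jiang et al. (2024) treat nonconvex-strongly-concave problems with different algorithms, based on bilevel updates and variance reduction respectively.

## 5 Conclusion

The SGDA-RR rates of Cho and Yun follow from an elementary estimate on the gap $\Phi-f$, a bound on the largest gradient error in an epoch, and one descent calculation. The only property of the set of inner maximizers that we use is that it is nonempty. Proposition 3 does not involve the algorithm, so it may also shorten other nonconvex-PŁ analyses.

## A Technical propositions

### A.1 The gap function

Call a differentiable function $h$ **$M$-upper smooth** if

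$$h(z+w)\le h(z)+\langle\nabla h(z),w\rangle+\tfrac M2\|w\|^2\qquad\text{for all }z,w.$$

By Assumption 1, both $f$ and $-f$ are $L$-upper smooth. If $h$ is $M$-upper smooth and nonnegative, then taking $w=-\nabla h(z)/M$ gives

$$\|\nabla h(z)\|^2\le2Mh(z).\tag{3}$$

**Proposition 3.** *Under Assumptions 1, 3 and 4, $\Phi$ is differentiable and $L(\kappa_2+1)$-upper smooth. Moreover, for every $z=(x;y)$,*

$$\|\nabla\Phi(x)-\nabla_1f(z)\|^2\le2\kappa_2^2\|\nabla_2f(z)\|^2.$$

*Proof.* Fix $x$ and a maximizer $y^*$ of $f(x;\cdot)$, so that $\nabla_2f(x;y^*)=0$. For every $u$, Assumptions 4 and 1 give

$$0\le\Phi(x+u)-f(x+u;y^*)\le\frac{\|\nabla_2f(x+u;y^*)\|^2}{2\mu_2}\le\frac{L\kappa_2}2\|u\|^2.\tag{4}$$

Hence $\Phi$ is differentiable at $x$, with the same value and gradient there as $f(\cdot\,;y^*)$. Adding the quadratic upper bound for $f(\cdot\,;y^*)$ to (4) shows that $\Phi$ is $L(\kappa_2+1)$-upper smooth.

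It follows that $D=\Phi-f\ge0$ is $L(\kappa_2+2)$-upper smooth. By (3) and Assumption 4,

$$\|\nabla\Phi-\nabla_1f\|^2+\|\nabla_2f\|^2=\|\nabla D\|^2\le2L(\kappa_2+2)D\le\kappa_2(\kappa_2+2)\|\nabla_2f\|^2.$$

Finally, $\kappa_2(\kappa_2+2)-1=2\kappa_2^2-(\kappa_2-1)^2\le2\kappa_2^2$. ∎

**Remark on normalization (1).** Applying (3) to $D(x;\cdot)$ gives $\mu_2\le L$, unless $f$ is independent of $y$. Applying it to $\Phi-\Phi^*$ gives $\mu_1\le L(\kappa_2+1)\le2L\kappa_2$, unless $\Phi$ is constant.

### A.2 Without-replacement sampling

**Proposition 4.** *Let $v_1,\dots,v_n$ have mean $\bar v$ and variance $\tau^2=\frac1n\sum_i\|v_i-\bar v\|^2$. For a uniform permutation $\sigma$ and $t\in\{0,\dots,q\}$,*

$$\mathbb E\Big\|\frac1n\sum_{i\le bt}v_{\sigma(i)}\Big\|^2\le\|\bar v\|^2+\theta\tau^2.$$

*Proof.* The cases $t=0$ and $n=1$ are immediate. Otherwise, let $Z_m=\sum_{i\le m}(v_{\sigma(i)}-\bar v)$. By symmetry, $\mathbb EZ_m=0$ and $\mathbb E\|Z_m\|^2=m\tau^2+m(m-1)\rho$, with $\rho$ independent of $m$. Since $Z_n=0$, we have $\rho=-\tau^2/(n-1)$. For $m=bt\in[b,n]$, the expectation in the statement therefore equals

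$$\frac{m^2}{n^2}\|\bar v\|^2+\frac{m(n-m)}{n^2(n-1)}\tau^2\le\|\bar v\|^2+\theta\tau^2.\qquad∎$$

## B Proofs for simultaneous and alternating SGDA-RR

Assumptions 1–4 and condition (2) are in force throughout. In B.1 and B.2 we fix an epoch, drop its superscript, and let $\mathbb E_k$ denote expectation given the past. The epoch runs from $z=(x;y)$ to $z^+=(x^+;y^+)$. We put

$$p:=\nabla\Phi(x),\qquad g_j:=\nabla_jf(z).$$

### B.1 Bounding the noise of an epoch

Let $G_{1,t}$ and $G_{2,t}$ be the partial gradients used in step $t$. Define

$$e_{j,t}:=G_{j,t}-\nabla_jF_t(z),\qquad e_j:=\frac1q\sum_{t=1}^qe_{j,t},\qquad \delta:=\max_{j,t}\mathbb E_k\|e_{j,t}\|^2.$$

The number $\delta$ is finite because there are finitely many permutations. Since the $F_t$ average to $f$ and $\|\cdot\|^2$ is convex,

$$x^+=x-a(g_1+e_1),\qquad y^+=y+\eta(g_2+e_2),\qquad \mathbb E_k\|e_j\|^2\le\delta.\tag{5}$$

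**Lemma 5.** *For either update order,*

$$\delta\le\frac1{16}\Big(\frac{\|g_1\|^2}{r^2}+\|g_2\|^2\Big)+\frac92L^2\theta B\eta^2.$$

*Proof.* Set $S_j:=(1+\theta A)\|g_j\|^2+\theta B$. For $0\le t\le q$,

$$\frac1q\sum_{s\le t}G_{j,s}=\frac1n\sum_{i\le bt}\nabla_jf_{\sigma(i)}(z)+\frac1q\sum_{s\le t}e_{j,s}.$$

The first term on the right has second moment at most $S_j$, by Proposition 4 and Assumption 2. The second has second moment at most $\delta$, by convexity. Thus, for all $0\le t\le q$,

$$\mathbb E_k\|x_t-x\|^2\le2a^2(S_1+\delta),\qquad \mathbb E_k\|y_t-y\|^2\le2\eta^2(S_2+\delta).$$

In both algorithms, $G_{j,t}=\nabla_jF_t(x_s;y_{s'})$ for some nonrandom indices $s,s'\in\{0,\dots,q\}$. Since $\nabla_jF_t$ is $L$-Lipschitz,

$$\delta\le2L^2a^2(S_1+\delta)+2L^2\eta^2(S_2+\delta).$$

As $La\le L\eta\le\frac16$, the coefficient of $\delta$ on the right is at most $\frac19$. Therefore $\delta\le\frac94L^2\eta^2(S_1/r^2+S_2)$. The claim follows from $L^2\eta^2(1+\theta A)\le\frac1{36}$ and $r\ge1$. ∎

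### B.2 The recurrence inequality

**Lemma 6.** *For either update order,*

$$\mathbb E_kV(z^+)\le V(z)-a\|\nabla\Phi(x)\|^2-\frac\eta{14}\|\nabla_2f(z)\|^2+8L^2\theta B\eta^3.\tag{$\star$}$$

*Proof.* Apply upper smoothness of $5\Phi$ and of $-f$ to the step (5). The resulting curvature is $L(5\kappa_2+6)$ in $x$ and $L$ in $y$. By (2), $L(5\kappa_2+6)a\le\frac{11}{84}<1$ and $L\eta<1$. Hence $V(z^+)-V(z)\le aX+\eta Y$, where

$$Y:=-\langle g_2,g_2+e_2\rangle+\tfrac12\|g_2+e_2\|^2=-\tfrac12\|g_2\|^2+\tfrac12\|e_2\|^2$$

and

$$\begin{aligned}
X&:=-\langle5p-g_1,\,g_1+e_1\rangle+\tfrac12\|g_1+e_1\|^2\\
&=\tfrac52\|p-g_1\|^2-\tfrac52\|p\|^2-\|g_1\|^2-5\langle p,e_1\rangle+2\langle g_1,e_1\rangle+\tfrac12\|e_1\|^2\\
&\le5\kappa_2^2\|g_2\|^2-\|p\|^2-\tfrac12\|g_1\|^2+7\|e_1\|^2.
\end{aligned}$$

The last line uses Proposition 3 and two instances of Young's inequality:

$$-5\langle p,e_1\rangle\le\tfrac32\|p\|^2+\tfrac92\|e_1\|^2,\qquad 2\langle g_1,e_1\rangle\le\tfrac12\|g_1\|^2+2\|e_1\|^2.$$

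Since $r\ge14\kappa_2^2\ge14$, we have $5\kappa_2^2a\le\frac5{14}\eta$ and $7a\le\frac\eta2$. Taking expectations gives

$$\mathbb E_kV(z^+)-V(z)\le-a\|p\|^2-\frac a2\|g_1\|^2-\frac\eta7\|g_2\|^2+\eta\delta.$$

Now insert Lemma 5, and note that $\frac{\eta}{16r^2}\le\frac a2$, that $\frac17-\frac1{16}\ge\frac1{14}$, and that $\frac92\le8$. ∎

### B.3 Convergence rate for nonconvex-PŁ problems

*Proof of Theorem 1.* Drop the $\nabla_2f$ term in $(\star)$, take expectations, and sum over the epochs. Since $V\ge0$ and $a=\eta/r$,

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\Phi(x_0^k)\|^2\le\frac{r\Delta}{\eta K}+8rL^2\theta B\eta^2.$$

If $\theta B=0$, this is the claim. Otherwise, let $\eta_0=\frac12(\Delta/(L^2\theta BK))^{1/3}$. Use $1/\eta\le1/\bar\eta+1/\eta_0$ in the first term and $\eta\le\eta_0$ in the second. The term containing $\bar\eta$ equals $6rL\Delta\sqrt{1+\theta A}/K$. Each of the two terms containing $\eta_0$ equals $2r(L^2\theta B\Delta^2/K^2)^{1/3}$. ∎

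### B.4 Convergence rate for primal-PŁ-PŁ problems

*Proof of Theorem 2.* Let $\gamma:=\mu_1a/2$. By (1) and (2), $0<\gamma\le L\kappa_2a<1$. The two PŁ inequalities, together with $\eta/14\ge\kappa_2^2a$ and (1), give

$$a\|\nabla\Phi\|^2+\frac\eta{14}\|\nabla_2f\|^2\ge2\mu_1a(\Phi-\Phi^*)+2L\kappa_2aD\ge\gamma V.$$

So $(\star)$ implies $\mathbb EV(z_0^{k+1})\le(1-\gamma)\mathbb EV(z_0^k)+8L^2\theta B\eta^3$. Summing the geometric series yields

$$\mathbb EV(z_0^{K+1})\le\Delta e^{-\gamma K}+\frac{16rL^2\theta B\eta^2}{\mu_1}.$$

The last term vanishes if $\theta B=0$. Otherwise it is at most $\ell^2W$, because $\eta\le2r\ell/(\mu_1K)$. If $\eta=\bar\eta$, the first term is the exponential term of the theorem. If $\eta<\bar\eta$, then $\gamma K=\ell$, and the first term is $\Delta e^{-\ell}\le W$. ∎

## C Other update orders and permutations

The following extension is not needed for the main theorems.

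**Corollary 7.**

1. *Theorems 1 and 2 remain true if each update evaluates its batch gradient at any already computed pair $(x_s^k;y_{s'}^k)$ from the current epoch, with the indices fixed in advance. The two players may also draw separate uniform permutations. In particular, both theorems hold for AGDA-RR.*
2. *For arbitrary permutations, including fixed or adversarial ones, both theorems hold without expectations when $\theta$ is replaced by $1$ in the step sizes and the bounds.*

*Proof.* The algorithm enters the analysis only through (5) and Lemma 5. Their proofs require that each player make one pass in a uniformly random order, and that gradients be evaluated at points $(x_s;y_{s'})$ with nonrandom indices. This proves part 1.

For part 2, fix the realized permutations and delete all expectations. Replace Proposition 4 by the Cauchy–Schwarz bound

$$\Big\|\frac1n\sum_{i\le bt}v_{\sigma(i)}\Big\|^2\le\frac1n\sum_{i=1}^n\|v_i\|^2=\|\bar v\|^2+\tau^2.$$

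The rest of the argument is unchanged. ∎
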